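# Causal Regularization with Singular Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal regularization traces a path from least squares to a predictor that is stable across two environments. Berarducci, Lembo, Vinciotti and Wit (2026) showed that, under mean invariance and inner-product invariance, this path ends at the causal parameter if the difference $G_\Delta$ of the covariate second-moment matrices is nonsingular. The environments must then differ in all $p$ covariate directions.

We keep the two invariance assumptions and remove the rank condition. If $G_\Delta$ has corank $k$, the causal parameter is one of at most $2^k$ vectors, which are exactly the values compatible with the moments. They can be computed in time $2^k\operatorname{poly}(p)$. The count is sharp, and time exponential in $k$ is necessary under the Exponential Time Hypothesis.

The result is stable under sampling. If all but $k$ eigenvalues of $G_\Delta$ are at least $\lambda$ in absolute value, a list of $2^k$ estimates is necessary and sufficient for uniform consistency, and a list of $(2+\delta)^k$ estimates attains the minimax squared error $p/(n\lambda^2)$. For randomly oriented shifts, a single convex regularization path reaches the causal parameter at corank proportional to $p$, without sparsity.

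## 1 Introduction

Data from different environments help to separate the causes of a response from variables that merely predict it. In practice, two environments seldom differ in every direction. An experiment may reach only part of a system, and some of its effects may be too weak to measure. This paper asks what can still be learned about the causal parameter, and at what statistical and computational cost.

One family of methods looks for a subset of covariates with an invariant regression. Invariant causal prediction (Peters et al., 2016) and environment invariant least squares (Fan et al., 2024) allow general interventions but search through $2^p$ subsets. Yin et al. (2024) describe the subset regressions by a complementarity condition between coefficients and risk gradient, and optimize a nonconvex criterion. Zhang et al. (2026) give mixed-integer formulations. Gu et al. (2025) prove that the general problem is NP-hard, and obtain an efficient method under additional low-dimensional structure.

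A second family uses moment equations. The causal Dantzig (Rothenhäusler et al., 2019) solves a linear system with matrix $G_\Delta$. Causal regularization (Kania and Wit, 2022) and DRIG (Shen et al., 2026) connect this solution to least squares when there is a reference environment. Berarducci et al. (2026) dispense with the reference environment, and their Theorem 1 identifies the limit of the path with the causal parameter when $G_\Delta$ is nonsingular. Recovery under insufficient shifts has been obtained from sparsity (Rothenhäusler et al., 2019; Pfister and Peters, 2022) or from conditions on where the interventions act (Shen et al., 2026; Wang et al., 2024).

In this paper, we extend the theorem of Berarducci et al. to every rank, with no additional assumption. Inner-product invariance confines the causal parameter to a $k$-dimensional affine space. We show that mean invariance resolves each of these dimensions up to one binary choice. We then prove a stable version of this fact, with constants free of $p$, and derive matching upper and lower bounds for estimation.

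Three earlier ideas enter the proofs. The counting argument extends the observation of Odlyzko (1988) that a $k$-dimensional subspace contains at most $2^k$ vertices of a cube. Its stable version is modelled on volume sampling and adaptive randomized pivoting (Deshpande et al., 2006; Cortinovis and Kressner, 2024); here each pivot must serve two hyperplanes that need not be parallel. The convex path draws on $\ell_1$ decoding (Candès and Tao, 2005).

Section 2 describes the regularization limit for singular shifts. Section 3 gives the population theorem and Section 4 the finite-sample theory. Section 5 treats randomly oriented shifts. Proofs are in the appendices.

## 2 Robust prediction with singular shifts

### 2.1 Observed environments

In environment $e\in\{1,2\}$, let $(X^e,Y^e)\in\mathbb R^p\times\mathbb R$ have finite second-moment matrix $M_e$, with blocks $G_e=\mathbb E[X^eX^{et}]$ and $Z_e=\mathbb E[X^eY^e]$. Its risk is $R_e(\beta)=\mathbb E(Y^e-\beta^tX^e)^2$. The subscripts $+$ and $\Delta$ denote the sum and the difference over the two environments. Put

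$$G=\tfrac12G_+,\qquad Z=\tfrac12Z_+,\qquad c(\beta)=Z-G\beta .$$

Unmarked norms are Euclidean or operator norms. As in Berarducci et al. (2026), we assume $G\succ0$ and the following two conditions.

**(A1) Mean invariance.** The vector $\beta_{CP}$ vanishes outside the set $CP$ of causal parents, and $\mathbb E[Y^e\mid X^e_{CP}]=\beta_{CP}^tX^e$ for $e=1,2$.

**(A2) Inner-product invariance.** The vector $c_{CP}=\mathbb E[X^e(Y^e-\beta_{CP}^tX^e)]$ does not depend on $e$.

By (A2), the stationary set of the risk difference is

$$\mathcal B=\{\beta:G_\Delta\beta=Z_\Delta\}=\beta_{CP}+\ker G_\Delta .$$

On this set, $c(\beta)=Z_e-G_e\beta$ for both $e$.

### 2.2 The regularization limit

Let $G_\Delta^+$ be the matrix absolute value of $G_\Delta$, and let $R_\Delta^+(\beta)=(\beta-\beta^\star)^tG_\Delta^+(\beta-\beta^\star)$ for any $\beta^\star\in\mathcal B$. The path of Berarducci et al. is $\beta_\gamma=\arg\min_\beta\{R_+(\beta)+\gamma R_\Delta^+(\beta)\}$.

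**Proposition 1 (Bias of the limit).** *If the columns of $U$ form a basis of $\ker G_\Delta$, then*

$$\beta_{RL}:=\lim_{\gamma\to\infty}\beta_\gamma=\beta_{CP}+U(U^tGU)^{-1}U^tc_{CP}.$$

*Hence $\beta_{RL}=\beta_{CP}$ if and only if $c_{CP}\in\operatorname{Range}(G_\Delta)$.*

This is the analogue of the description of the DRIG limit by Shen et al. (2026). A short proof is in Appendix A. It shows that a single missing direction can make the limit non-causal.

## 3 Causality at every rank

### 3.1 Causal candidates

For $J\subseteq\{1,\dots,p\}$, the pooled regression $\beta^J$ on $X_J$ is the unique solution of $\beta_j=0$ for $j\notin J$ and $c_j(\beta)=0$ for $j\in J$. These regressions form the set

$$\mathcal F(G,Z)=\{\beta:\ \beta_jc_j(\beta)=0\text{ for all }j\},$$

which Yin et al. (2024) call the plausible set. It has up to $2^p$ elements.

**Definition 1 (Causal candidates).** The set of causal candidates is $\mathcal B_0=\mathcal B\cap\mathcal F(G,Z)$.

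**Theorem 1 (Causal identification at every rank).** *Assume (A1) and (A2), and let $k=\dim\ker G_\Delta$.*

*(a) We have $\beta_{CP}\in\mathcal B_0$ and $|\mathcal B_0|\le2^k$. The set $\mathcal B_0$ can be computed from $M_1,M_2$ in $2^k\operatorname{poly}(p)$ arithmetic operations.*

*(b) Let $M_1,M_2\succ0$. Every element of $\mathcal B_0$ is the causal parameter of a pair of linear Gaussian structural models on a common acyclic graph that satisfy (A1) and (A2) and have moments $M_1,M_2$. If $R_\Delta(\beta_{CP})=0$, the two models can be chosen to differ only by additive shifts of the covariates.*

*(c) For all $0\le k\le p$, some Gaussian additive-shift model has corank $k$ and $|\mathcal B_0|=2^k$.*

*(d) Under the Exponential Time Hypothesis, there is $\epsilon>0$ such that no deterministic algorithm finds an element of $\mathcal B_0$ in time $2^{\epsilon k}$ times a polynomial in the input length. This holds even for Gaussian additive-shift models with integer moments.*

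The proof is in Appendix B. For $k=0$ we obtain $\mathcal B_0=\{\beta_{RL}\}=\{\beta_{CP}\}$, which is Theorem 1 of Berarducci et al. For positive definite $M_1,M_2$, parts (a) and (b) replace their rank condition by an exact one: the moments determine the causal parameter if and only if $|\mathcal B_0|=1$. This condition can be checked, and the parameter found, in polynomial time whenever $k=O(\log p)$.

The proof of (a) uses the equation $\beta_jc_j(\beta)=0$ only for indices $j$ at which some vector of $\ker G_\Delta$ is nonzero. If the equation is imposed only there, the bound and the algorithm remain valid, and all other parents may be confounded with $Y$.

### 3.2 Illustrative example

Take independent standard normal noise and

$$X_1=\varepsilon_1+A_1,\qquad Y=X_1+\varepsilon_Y,\qquad X_2=-Y+\varepsilon_2+A_2 ,$$

with a constant shift $A\neq 0$ in the first environment and none in the second. Then $k=1$ and $\beta_{CP}=(1,0)$. The candidates are those subset regressions of the unshifted environment that lie on $\mathcal B$. These regressions are $(0,0)$, $(1,0)$, $(0,-\frac23)$ and $(\frac12,-\frac12)$.

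For $A=(1,1)$ we have $\mathcal B=\{\beta_1=1\}$. The regularization path ends at the non-causal point $(1,-\frac13)$, whereas $\mathcal B_0=\{\beta_{CP}\}$.

For $A=(1,0)$ we have $\mathcal B=\{\beta_1-\beta_2=1\}$ and $\mathcal B_0=\{(1,0),(\frac12,-\frac12)\}$. By Theorem 1(b), second moments cannot separate these two values.

### 3.3 Comparison with subset search

The subset methods of Section 1 do not require (A2), so they cover more kinds of intervention. Theorem 1 quantifies what (A2) adds: each unit of rank in $G_\Delta$ halves the bound on the search, from $2^p$ to $2^{p-\operatorname{rank}G_\Delta}$. Part (d) complements Gu et al. (2025) by showing that hardness persists under additive shifts, and that the corank governs it.

## 4 Finite-sample causal estimation

We now observe $n$ independent draws from each environment. Empirical moments are written $\mathbb M_e,\mathbb G,\mathbb Z,\mathbb G_\Delta,\mathbb Z_\Delta$, and $\eta=\max_e\|\mathbb M_e-M_e\|$. In this section $k$ is an upper bound on the number of weak or absent shift directions.

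Let $Q$ project onto the span of $p-k$ orthonormal eigenvectors of $\mathbb G_\Delta$ with the largest absolute eigenvalues, and set

$$\widehat{\mathcal B}_k=\{\beta:Q(\mathbb G_\Delta\beta-\mathbb Z_\Delta)=0\}.$$

### 4.1 Stable branching

The space $\widehat{\mathcal B}_k$ will usually contain no empirical subset regression. We therefore need a version of Theorem 1(a) for regressions that are only close to an affine space. Let $d_G$ denote distance in the norm $(x^tGx)^{1/2}$.

**Proposition 2 (Stable branching).** *Let $G\succ0$ have condition number at most $\chi$, let $Z\in\mathbb R^p$, and let $\mathcal A\subseteq\mathbb R^p$ be any affine space of dimension $k$.*

*(a) A randomized algorithm returns, in time $2^k\operatorname{poly}(p)$, a set $\mathcal L$ of at most $2^k$ points such that*

$$\mathbb E\,d_G(\beta,\mathcal L)^2\le(k+1)^{\chi+3}\,d_G(\beta,\mathcal A)^2\qquad\text{for every }\beta\in\mathcal F(G,Z).$$

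*(b) For every $\delta>0$ there are a constant $C_0=C_0(\chi,\delta)$ and a randomized polynomial-time algorithm with the following property. Given $\epsilon>0$, it returns one point $\check\beta$, and every $\beta\in\mathcal F(G,Z)$ with $d_G(\beta,\mathcal A)\le\epsilon$ satisfies*

$$\mathbb P\{d_G(\beta,\check\beta)\le C_0\epsilon\}\ge(2+\delta)^{-k}.$$

The algorithms and the proof are in Appendix C. We write $\widehat{\mathcal L}_k$ for the output of (a) on $(\mathbb G,\mathbb Z,\widehat{\mathcal B}_k)$. If $\mathbb G$ is singular or $\widehat{\mathcal B}_k$ is not $k$-dimensional, both algorithms return $0$.

### 4.2 Minimax rates

Fix $\kappa\ge5$. For $0\le k<p$ and $0<\lambda\le1$, let $\mathcal P(k,\lambda)$ consist of the triples $(P_1,P_2,\beta_{CP})$ that satisfy (A1), (A2) and the following:

- the eigenvalues of $M_1$ and $M_2$ lie in $[1/\kappa,\kappa]$;
- $\mathbb E\exp\{\langle u,(X^e,Y^e)\rangle^2/(4\kappa)\}\le2$ for all unit vectors $u$ and both $e$;
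- at most $k$ eigenvalues of $G_\Delta$ have absolute value less than $\lambda$.

**Definition 2 (Minimax list risk).** For an integer $L\ge1$, let

$$\mathfrak R_n(L)=\inf_{\widehat{\mathcal L}}\ \sup_{\mathcal P(k,\lambda)}\ \mathbb E\min_{\beta\in\widehat{\mathcal L}}\|\beta-\beta_{CP}\|^2,$$

where the infimum is over possibly randomized procedures that return at most $L$ vectors.

**Theorem 2 (List size and estimation rate).** *Let $\delta\in(0,1)$ and $\psi_n=\min\{1,p/(n\lambda^2)\}$. There is a constant $C$, depending only on $\kappa$ and $\delta$, such that:*

*(a) if $L\ge2^k$, then $\mathfrak R_n(L)\le C(k+1)^{4\kappa^2+3}\psi_n$;*

*(b) if $L\ge(2+\delta)^k$, then $\mathfrak R_n(L)\le C\psi_n$;*

*(c) if $L\le(2-\delta)^p$, then $\mathfrak R_n(L)\ge\psi_n/C$;*

*(d) if $L<2^k$, then $\mathfrak R_n(L)\ge\frac14H_2^{-1}(1-k^{-1}\log_2L)>0$ for every $n$.*

*Here $H_2^{-1}:[0,1]\to[0,\frac12]$ inverts the binary entropy. Given the empirical moments, the bounds (a) and (b) are attained in time $2^k\operatorname{poly}(p)$ and $(2+\delta)^k\operatorname{poly}(p)$, respectively.*

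The proof is in Appendices D and E. Thus $\mathfrak R_n(L)\to0$ as $n\to\infty$ if and only if $L\ge2^k$, and

$$\mathfrak R_n(L)\asymp\min\Big\{1,\frac p{n\lambda^2}\Big\}\qquad\text{for }(2+\delta)^k\le L\le(2-\delta)^p .$$

The $k$ weakest eigenvalues do not enter this rate. No lower bound on the nonzero coefficients and no separation between candidates is required.

When the parameter is identified, the list can be reduced to one point. Define

$$\Psi(\beta)=\sum_{j=1}^p\min\{|\beta_j|,|c_j(\beta)|\}+\|G_\Delta\beta-Z_\Delta\|,$$

and let $\widehat\Psi$ be its plug-in version.

**Corollary 1 (Point estimation).** *Fix a model as in Section 2.1 with $|\mathcal B_0|=1$, and let $k\ge\dim\ker G_\Delta$. A minimizer of $\widehat\Psi$ over $\widehat{\mathcal L}_k$ is consistent for $\beta_{CP}$. It is $\sqrt n$-consistent if fourth moments are finite.*

The proof is in Appendix F.

## 5 Causality as a convex limit

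The instances in Theorem 1(c) and (d) align the shifts with the structural coefficients. We now consider shifts in random directions.

Fix an acyclic linear structural equation model with independent centred noise of finite positive variance. Add shifts $A^e\in\mathbb R^p$, independent of the noise, to the covariate equations. Then (A1) and (A2) hold, and

$$X^e=X^0+TA^e,\qquad Y^e=\beta_{CP}^tX^e+\varepsilon_Y .$$

Here $X^0$ is the unshifted solution, with second-moment matrix $G_0\succ0$, and $T$ is an invertible matrix determined by the coefficients.

Let $V$ be a uniformly distributed subspace of dimension $p-k$. We allow any shifts with values in $V$ for which $\mathbb E[A^1A^{1t}]-\mathbb E[A^2A^{2t}]$ has rank $p-k$. Consider the convex criterion

$$\Phi_\gamma(\beta)=\frac{\|\beta\|_1+\|c(\beta)\|_1}{\sqrt p}+\gamma\|G_\Delta\beta-Z_\Delta\| .$$

**Theorem 3 (Causal limit under random shifts).**

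*(a) Let $1\le k\le p-1$. Almost surely, $\mathcal B_0=\{\beta_{CP}\}$. If $c_{CP}\ne0$, then almost surely $\beta_{RL}\ne\beta_{CP}$.*

*(b) Let the singular values of $G_0$ and $T$ lie in $[1/\kappa,\kappa]$. There are $b,C>0$, depending only on $\kappa$, such that for $k\le bp$ the following holds with probability at least $1-2e^{-bp}$ over $V$.*

*Suppose the eigenvalues of $M_1,M_2$ lie in $[1/\kappa,\kappa]$ and the nonzero eigenvalues of $G_\Delta$ have absolute value at least $\lambda\in(0,1]$. Then $\beta_{CP}$ is the unique minimizer of $\Phi_\gamma$ for every $\gamma\ge3\kappa/\lambda$. If also $C\gamma\eta\le1$, every minimizer $\widehat\beta$ of the plug-in criterion satisfies $\|\widehat\beta-\beta_{CP}\|\le C\gamma\eta$.*

The proof is in Appendix G. For data in $\mathcal P(k,\lambda)$ with $n\lambda^2/p$ large enough, the choice $\gamma=3\kappa/\lambda$ gives squared error $O(p/(n\lambda^2))$ with probability at least $1-e^{-p}$ over the sample. Neither $\beta_{CP}$ nor $c_{CP}$ is assumed sparse, since mean invariance already forces half of their $2p$ entries to vanish. The constant $b$ in our proof is small and has not been optimized.

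## 6 Conclusion

Under mean invariance and inner-product invariance, each direction missing from $G_\Delta$ costs at most one binary ambiguity in the causal parameter, and this cost can occur. The same count determines the list size needed for consistent estimation and, up to a constant in the exponent, the worst-case running time under the Exponential Time Hypothesis.

Two questions remain. At list size exactly $2^k$, our upper and lower risk bounds differ by a polynomial factor in $k$, which we remove only for lists of size $(2+\delta)^k$. We also do not determine the largest ratio $k/p$ at which random shifts permit stable recovery in polynomial time.

## Appendix A. Bias of the regularization limit

Let $\bar\beta$ be the unique minimizer of $R_+$ over $\mathcal B$. The function $R_\Delta^+\ge0$ vanishes exactly on $\mathcal B$, so

$$R_+(\beta_\gamma)+\gamma R_\Delta^+(\beta_\gamma)\le R_+(\bar\beta).$$

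Hence the path is bounded and $R_\Delta^+(\beta_\gamma)\to0$. Every limit point lies in $\mathcal B$ and has pooled risk at most $R_+(\bar\beta)$, so it equals $\bar\beta$.

Write $\bar\beta=\beta_{CP}+Ux$. The first-order condition $U^t(c_{CP}-GUx)=0$ gives the formula. The bias vanishes exactly when $c_{CP}\perp\ker G_\Delta$. ∎

## Appendix B. Causal identification at every rank

**Part (a).** By (A1), $c_j(\beta_{CP})=0$ for $j\in CP$, while $(\beta_{CP})_j=0$ for $j\notin CP$. Together with (A2), this gives $\beta_{CP}\in\mathcal B_0$. Define the hyperplanes

$$\mathcal H_{j0}=\{\beta:\beta_j=0\},\qquad\mathcal H_{j1}=\{\beta:c_j(\beta)=0\}.$$

Let $\mathcal A$ be an affine space of dimension $m\ge1$ and let $v\ne0$ be parallel to it. Since $\sum_jv_j(Gv)_j>0$, some $j$ has $v_j\ne0$ and $(Gv)_j\ne0$. Both $\beta_j$ and $c_j(\beta)$ are then nonconstant on $\mathcal A$. The sections $\mathcal A\cap\mathcal H_{j0}$ and $\mathcal A\cap\mathcal H_{j1}$ therefore have dimension $m-1$, and their union contains $\mathcal A\cap\mathcal F(G,Z)$.

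Start from $\mathcal B$ and repeat this step to depth $k$. We obtain at most $2^k$ points that include all of $\mathcal B_0$, and we keep those in $\mathcal F(G,Z)$. Each step requires only the solution of a linear system.

**Part (b).** The construction uses only $M_1,M_2\succ0$ and $\beta\in\mathcal B_0$. Let $J=\operatorname{supp}\beta$ and $c=c(\beta)$, so that $c_J=0$. Take $(X^e,Y^e)\sim\mathcal N(0,M_e)$ and put

$$r^e=Y^e-\beta^tX^e,\qquad\sigma_e^2=R_e(\beta)>0,\qquad\xi^e=X^e-c\,r^e/\sigma_e^2 .$$

Since $\beta\in\mathcal B$, we have $\mathbb E[X^er^e]=c$ for both $e$, which is (A2). It follows that $\xi^e$ is independent of $r^e$. Its covariance is a Schur complement of the covariance of $(X^e,r^e)$, and so is positive definite.

For a small $\omega>0$ we may thus write $\xi^e=\varepsilon^e+A^e$ in distribution, where $\varepsilon^e\sim\mathcal N(0,\omega I)$, $A^e$ and $r^e$ are independent Gaussians. The variables satisfy

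$$X_J^e=\varepsilon_J^e+A_J^e,\qquad Y^e=\beta_J^tX_J^e+r^e,\qquad X_j^e=\frac{c_j}{\sigma_e^2}(Y^e-\beta_J^tX_J^e)+\varepsilon_j^e+A_j^e\quad(j\notin J).$$

This system is acyclic, has causal parameter $\beta$, and satisfies (A1). If $R_\Delta(\beta)=0$, then $\sigma_1=\sigma_2$ and only the law of $A^e$ depends on $e$. Finally, $R_\Delta$ is constant on $\mathcal B$, because its gradient vanishes there.

**A family of examples.** For $z\in\mathbb R^p$, a matrix $D$ with $p$ columns, and $y\in\operatorname{Range}(D)$, let

$$M_2=\begin{pmatrix}I&z\\z^t&1+\|z\|^2\end{pmatrix},\qquad M_1=M_2+(D,y)^t(D,y).\tag{1}$$

Both matrices are positive definite, $G_\Delta=D^tD$, and $R_\Delta(\beta)=\|D\beta-y\|^2$. On $\mathcal B=\{D\beta=y\}$ we have $c(\beta)=z-\beta$. Therefore

$$\mathcal B_0=\{\beta:\ D\beta=y,\ \beta_j\in\{0,z_j\}\text{ for all }j\}.\tag{2}$$

By the construction above, each element of (2) is the causal parameter of a centred Gaussian additive-shift model with moments (1).

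**Part (c).** Take $z=\mathbf 1$, $D=(0,I_{p-k})$ and $y=0$.

**Part (d).** By the sparsification lemma (Impagliazzo et al., 2001), the Exponential Time Hypothesis gives $\epsilon_0>0$ such that 3-SAT with $N$ variables and $m$ clauses cannot be decided in time $O(2^{\epsilon_0(N+m)})$.

Given a formula, use one coordinate for each variable and two slack coordinates for each clause, so that $k\le p=N+2m$. Represent a literal by $\beta_i$ or $1-\beta_i$. Let $D\beta=y$ state that, in each clause, the three literals and the two slacks sum to $3$. This system always has a real solution. It has a solution in $\{0,1\}^p$ exactly when the formula is satisfiable.

Form (1) with $z=\mathbf1$. Run the supposed algorithm for its allotted time and check whether its output lies in (2). This decides satisfiability, which is a contradiction if $\epsilon<\epsilon_0/2$. ∎

## Appendix C. Stable branching

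The case $k=0$ is trivial. Multiplying $G$ and $Z$ by a common positive number leaves the hyperplanes unchanged and scales all distances equally. We may therefore assume that the spectrum of $G$ lies in $[\chi^{-1/2},\chi^{1/2}]$.

Work in the coordinates $x=G^{1/2}\beta$, in which $d_G$ is the Euclidean distance $d$. The normals of $\mathcal H_{j0}$ and $\mathcal H_{j1}$ become $a_{j0}=G^{-1/2}\mathbf e_j$ and $a_{j1}=G^{1/2}\mathbf e_j$. With $\tau=\chi^{1/2}+\chi^{-1/2}$,

$$\sum_ja_{j0}a_{j1}^t=I,\qquad\sum_{j,s}a_{js}a_{js}^t=G^{-1}+G\preceq\tau I.\tag{3}$$

Put $\rho=\chi+3\ge\tau^2$. Fix the point $x$ corresponding to some $\beta\in\mathcal F(G,Z)$, and choose $s_j\in\{0,1\}$ with $x\in\mathcal H_{js_j}$ for every $j$. The algorithms use neither $x$ nor the $s_j$.

**One step.** Let $\mathcal A_m$ be an affine space of dimension $m\ge1$, and let $P$ project orthogonally onto its direction space. Define

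$$\ell_{js}=\|Pa_{js}\|^2,\qquad w_j=\min(\ell_{j0},\ell_{j1}),\qquad\pi_j=w_j\Big/\sum_iw_i .$$

By (3), $\sum_{j,s}\ell_{js}\le\tau m$. The first identity in (3) and the Cauchy–Schwarz inequality give

$$m=\sum_j\langle Pa_{j0},Pa_{j1}\rangle\le\sum_j\sqrt{w_j\max_s\ell_{js}}\le\Big(\tau m\sum_jw_j\Big)^{1/2}.$$

Thus $\sum_jw_j\ge m/\tau$, and $\pi$ is well defined. If $\pi_j>0$, both sections $\mathcal A_m\cap\mathcal H_{js}$ have dimension $m-1$. Their unit normals within $\mathcal A_m$ are $v_{js}=Pa_{js}/\sqrt{\ell_{js}}$.

Let $x_0$ be the projection of $x$ onto $\mathcal A_m$, and let $u=x_0-x$. For $\pi_j>0$, the signed distance of $x_0$ from $\mathcal A_m\cap\mathcal H_{js_j}$ along $v_{js_j}$ is $t_j=a_{js_j}^tu/\sqrt{\ell_{js_j}}$, because $x\in\mathcal H_{js_j}$. By Pythagoras, for every real $t$,

$$d\big(x,(\mathcal A_m\cap\mathcal H_{js_j})+tv_{js_j}\big)^2=d(x,\mathcal A_m)^2+(t_j-t)^2.\tag{4}$$

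Using $w_j\le\ell_{js_j}$ and (3), we obtain

$$\sum_{j:\pi_j>0}\pi_jt_j^2\le\frac\tau m\sum_j(a_{js_j}^tu)^2\le\frac\rho m\,d(x,\mathcal A_m)^2.\tag{5}$$

**Part (a).** Start from $\mathcal A_k=\mathcal A$. At each node of positive dimension, draw $j$ from that node's distribution $\pi$ and take the two sections as its children. Let $\mathcal L$ be the set of leaves.

Follow the branch that takes the section $\mathcal H_{js_j}$ whenever $j$ is drawn. By (4) with $t=0$ and (5), the step from dimension $m$ multiplies the expected squared distance to $x$ by at most $1+\rho/m$. The claim follows from

$$\prod_{m=1}^k(1+\rho/m)\le\prod_{m=1}^k(1+1/m)^\rho=(k+1)^\rho .$$

**Part (b).** We follow one random branch and translate each section, so as to guess and cancel the error $t_j$. Let $\theta\in(0,1)$ and $\Lambda>0$, and put $q=(1-\theta)/(1+\theta)$. Define

$$\epsilon_k=\epsilon,\qquad h_m=\epsilon_m\sqrt{\Lambda/k},\qquad\epsilon_{m-1}^2=\epsilon_m^2+h_m^2 .$$

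Then $\epsilon_0\le e^{\Lambda/2}\epsilon$. Given $\mathcal A_m$, draw independently an index $j\sim\pi$, a fair bit $s$, and an integer $\nu$ with $\mathbb P(\nu=i)=q\theta^{|i|}$. Set

$$\mathcal A_{m-1}=(\mathcal A_m\cap\mathcal H_{js})+2h_m\nu\,v_{js},$$

and return the point $\mathcal A_0$.

Suppose $d(x,\mathcal A_m)\le\epsilon_m$, and let $\nu_j$ be an integer nearest to $t_j/(2h_m)$. If $s=s_j$ and $\nu=\nu_j$, then (4) gives $d(x,\mathcal A_{m-1})\le\epsilon_{m-1}$.

An integer nearest to a real number $a$ has absolute value at most $2|a|$. Hence $|\nu_j|\le|t_j|/h_m$, and (5) yields $\sum_j\pi_j|\nu_j|\le\sqrt{\rho k/(\Lambda m)}$. By Jensen's inequality, the step succeeds with conditional probability at least

$$\frac q2\sum_j\pi_j\theta^{|\nu_j|}\ge\frac q2\,\theta^{\sqrt{\rho k/(\Lambda m)}} .$$

Since $\sum_{m\le k}m^{-1/2}\le2\sqrt k$, all $k$ steps succeed with probability at least $\big(\frac q2\theta^{2\sqrt{\rho/\Lambda}}\big)^k$. Choose $\theta$ small and then $\Lambda$ large, depending only on $\delta$ and $\chi$, so that the base is at least $1/(2+\delta)$. This proves (b) with $C_0=e^{\Lambda/2}$. ∎

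## Appendix D. Upper bounds for the list risk

Constants in this appendix depend only on $\kappa$ and $\delta$. Since $\beta_{CP}^tc(\beta_{CP})=0$,

$$0\le\tfrac12R_+(\beta_{CP})=\tfrac12R_+(0)-\beta_{CP}^tG\beta_{CP},$$

which gives $\|\beta_{CP}\|\le\kappa$. We project every output onto the ball of radius $\kappa$. This does not increase the loss and bounds it by $4\kappa^2$. We may therefore assume $n\lambda^2\ge p$.

For $n$ independent copies of a sub-Gaussian vector in $\mathbb R^{p+1}$, Vershynin (2012, Theorem 5.39 and Remark 5.40) gives

$$\mathbb P\{\|\mathbb M_e-M_e\|>\max(\zeta,\zeta^2)\}\le2e^{-t^2/C},\qquad\zeta=\frac{C\sqrt{p+1}+t}{\sqrt n},\quad t\ge0 .$$

As $n\ge p$, it follows that

$$\mathbb E\eta^4\le C(p/n)^2,\qquad\mathbb P\big(\eta>C_1\sqrt{p/n}\big)\le e^{-p}.\tag{6}$$

Let $\Omega=\{\eta\le\lambda/(2\kappa)\}$. By Markov's inequality $\mathbb P(\Omega^c)\le C\psi_n$, so $\Omega^c$ contributes at most $C\psi_n$ to the risk.

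On $\Omega$, the spectrum of $\mathbb G$ lies in $[1/(2\kappa),2\kappa]$. Thus $d_{\mathbb G}$ is equivalent to the Euclidean distance up to constants, and Proposition 2 applies with $\chi=4\kappa^2$. By Weyl's inequality, the $p-k$ largest singular values of $\mathbb G_\Delta$ are at least $\lambda-2\eta\ge\lambda/2$. Hence $\widehat{\mathcal B}_k$ has dimension $k$, and its Euclidean distance from $\beta_{CP}$ is at most

$$(2/\lambda)\|\mathbb G_\Delta\beta_{CP}-\mathbb Z_\Delta\|\le4(1+\kappa)\eta/\lambda .$$

Let $\tilde\beta\in\mathcal F(\mathbb G,\mathbb Z)$ be the empirical regression on $J=CP$. Since $c_J(\beta_{CP})=0$,

$$\|\tilde\beta-\beta_{CP}\|=\|\mathbb G_{JJ}^{-1}(\mathbb Z-\mathbb G\beta_{CP})_J\|\le2\kappa(1+\kappa)\eta .$$

Consequently $d_{\mathbb G}(\tilde\beta,\widehat{\mathcal B}_k)\le C_2\eta/\lambda$. With $\rho=4\kappa^2+3$, Proposition 2(a) gives

$$\mathbb E\Big[\min_{\beta\in\widehat{\mathcal L}_k}\|\beta-\beta_{CP}\|^2\ \Big|\ \text{data}\Big]\le C(k+1)^\rho\,\eta^2/\lambda^2\qquad\text{on }\Omega.\tag{7}$$

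Together with (6), this proves Theorem 2(a).

For (b), let $N=\lceil k(2+\delta/2)^k\rceil$. There is $k_0(\delta)$ such that $2^k+N\le(2+\delta)^k$ for $k\ge k_0$. For $k<k_0$, part (a) suffices.

For $k\ge k_0$, add to $\widehat{\mathcal L}_k$ the outputs of $N$ independent runs of Proposition 2(b), with parameter $\delta/2$ and $\epsilon=C_1C_2\sqrt{p/n}/\lambda$. Let $F$ be the event that $\Omega$ holds and no run lands within $d_{\mathbb G}$-distance $C_0\epsilon$ of $\tilde\beta$. By (6),

$$\mathbb P(F)\le e^{-p}+\{1-(2+\delta/2)^{-k}\}^N\le2e^{-k}.$$

On $\Omega\setminus F$ the loss is at most $C(\epsilon^2+\eta^2)$, which contributes at most $C\psi_n$. Given the data, $\widehat{\mathcal L}_k$ is independent of $F$. By (7), (6) and the Cauchy–Schwarz inequality, $F$ contributes at most

$$C(k+1)^\rho\lambda^{-2}\,\mathbb E[\eta^2\mathbf 1_F]\le C(k+1)^\rho e^{-k/2}\psi_n\le C'\psi_n .\qquad∎$$

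## Appendix E. Lower bounds for the list risk

We use the standard rate–distortion form of Fano's argument. Suppose the class contains models indexed by $\omega\in\{0,1\}^d$ whose causal parameters are $a\omega$, padded with zeros. Let $\omega$ be uniform, and let its mutual information with the data be at most $I$ bits.

Round the list element closest to the true parameter to $a\widehat\omega$, with $\widehat\omega\in\{0,1\}^d$. Let $\bar q$ be the expected fraction of coordinates in which $\widehat\omega$ and $\omega$ differ. The average risk is at least $a^2d\bar q/4$.

The vector $\widehat\omega$ is a function of the list and of an index with at most $L$ values. Using subadditivity of entropy and concavity of $H_2$,

$$d-I-\log_2L\le H(\omega\mid\widehat\omega)\le d\,H_2(\bar q).$$

Whenever $I+\log_2L\le d$, we conclude that

$$\mathfrak R_n(L)\ge\frac{a^2d}4\,H_2^{-1}\Big(1-\frac{I+\log_2L}d\Big).\tag{8}$$

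We apply (8) to the Gaussian models (1). If $\|z\|\le1$, the eigenvalues of $M_2$ equal $1$, apart from two with product $1$ and sum at most $3$. If also $\|(D,y)\|^2\le2$, both spectra lie in $[1/3,5]$. The first two conditions of $\mathcal P(k,\lambda)$ then hold.

**Part (d).** Take $z=k^{-1/2}(\mathbf 1_k,0)$, $D=(0,I_{p-k})$ and $y=0$. The $2^k$ elements of (2) give models in $\mathcal P(k,\lambda)$ with identical distributions. Apply (8) with $d=k$, $a^2=1/k$ and $I=0$.

**Part (c).** Put $\delta'=1-\log_2(2-\delta)$, $b=\delta'/40$ and $a^2=b\psi_n/p$. For $\omega\in\{0,1\}^p$, take

$$z=a\mathbf 1,\qquad D=\sqrt\lambda\,I,\qquad y=\sqrt\lambda\,a\omega .$$

Then $G_\Delta=\lambda I$, and the model lies in $\mathcal P(k,\lambda)$ with $\beta_{CP}=a\omega$. Only $M_1$ depends on $\omega$. The difference $E=M_1(\omega)-M_1(0)$ satisfies

$$\|E\|_F^2=\lambda^2(2\|a\omega\|^2+\|a\omega\|^4)\le3b\lambda^2\psi_n .$$

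The sum of the two Kullback–Leibler divergences between the corresponding Gaussians is

$$\tfrac12\operatorname{tr}\{M_1(0)^{-1}EM_1(\omega)^{-1}E\}\le\tfrac92\|E\|_F^2 .$$

Mutual information is at most the largest divergence from a fixed distribution. Since $n\lambda^2\psi_n\le p$, we may take $I=20bp=\delta'p/2$ bits. For $L\le(2-\delta)^p$, inequality (8) gives $\mathfrak R_n(L)\ge\frac b4H_2^{-1}(\delta'/2)\,\psi_n$. ∎

## Appendix F. Point estimation

Constants in this appendix depend on the fixed model. We have $\Psi=\min_J\Psi_J$, where

$$\Psi_J(\beta)=\|\beta_{J^c}\|_1+\|c_J(\beta)\|_1+\|G_\Delta\beta-Z_\Delta\| .$$

The affine map $\beta\mapsto(\beta_{J^c},c_J(\beta))$ is invertible and vanishes at $\beta^J$, so $\Psi_J(\beta)\ge\|\beta-\beta^J\|/C$. If $\beta^J\ne\beta_{CP}$, then $\beta^J\notin\mathcal B$. In that case the continuous coercive function $\Psi_J$ has no zero and is bounded away from zero. Both cases together give $\Psi(\beta)\ge\|\beta-\beta_{CP}\|/C$.

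Moreover, $\Psi$ is Lipschitz, $\Psi(\beta_{CP})=0$, and $|\widehat\Psi(\beta)-\Psi(\beta)|\le C\eta(1+\|\beta\|)$. For small $\eta$, a minimizer $\widehat\beta$ of $\widehat\Psi$ over the list therefore satisfies

$$\|\widehat\beta-\beta_{CP}\|\le C\Big(\eta+\min_{\beta\in\widehat{\mathcal L}_k}\|\beta-\beta_{CP}\|\Big).$$

The derivation of (7) used only $G\succ0$, a bound on $\|\beta_{CP}\|$, the $p-k$ nonzero eigenvalues of $G_\Delta$, and the smallness of $\eta$. It applies here with model-dependent constants. Finally, $\eta\to0$ in probability by the law of large numbers, and $\eta=O_P(n^{-1/2})$ under finite fourth moments. ∎

## Appendix G. Causal limit under random shifts

We have $G_e=G_0+T\,\mathbb E[A^eA^{et}]\,T^t$. Hence $K:=\ker G_\Delta=T^{-t}V^\perp$, and $Gv=G_0v$ for $v\in K$. The vector $c_{CP}=\mathbb E[X^0\varepsilon_Y]$ does not depend on the shifts.

**Part (a).** On $\mathcal B$ we have $c(\beta)=Z_0-G_0\beta$, where $Z_0=c_{CP}+G_0\beta_{CP}$. Thus $\mathcal B_0$ is the intersection of $\beta_{CP}+K$ with the fixed finite set $\mathcal F(G_0,Z_0)$. Since $k<p$, a fixed nonzero vector lies in $K$ with probability zero, which gives the first claim. Since $k\ge1$, a fixed nonzero vector is orthogonal to $K$ with probability zero. Proposition 1 then gives the second claim.

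**Part (b).** Let $f(\beta)=\|\beta\|_1+\|c(\beta)\|_1$ and $J=\operatorname{supp}\beta_{CP}$, so that $c_{CP}$ vanishes on $J$. Let $W$ have $j$th row $\mathbf e_j^tG_0$ for $j\in J$ and $\mathbf e_j^t$ for $j\notin J$. Put $s=\operatorname{sign}(\beta_{CP})-G_0\operatorname{sign}(c_{CP})$, with $\operatorname{sign}(0)=0$. Convexity of the absolute value gives

$$f(\beta_{CP}+v)-f(\beta_{CP})\ge s^tv+\|Wv\|_1\qquad(v\in K).\tag{9}$$

The rows of $W$ have norm at least $1/\kappa$, while $\|W\|\le2\kappa$ and $\|s\|\le2\kappa\sqrt p$. The function

$$\varphi(g)=s^tT^{-t}g+\|WT^{-t}g\|_1$$

is therefore positively homogeneous and $4\kappa^2\sqrt p$-Lipschitz. It does not depend on $V$. For a standard Gaussian vector $g$,

$$\mathbb E\varphi(g)\ge\sqrt{2/\pi}\,p/\kappa^2\ge3p/(4\kappa^2).$$

The Gaussian concentration inequality for Lipschitz functions yields

$$\mathbb P\{\varphi(g)\le p/(2\kappa^2)\}\le\exp\{-p/(512\kappa^8)\}.$$

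For $k\ge1$, represent $V^\perp$ as the range of a standard Gaussian $p\times k$ matrix $\Xi$. Then $\|\Xi\|\le3\sqrt p$ with probability at least $1-e^{-p/2}$. The unit sphere of $\mathbb R^k$ has a $1/(48\kappa^4)$-net with at most $(144\kappa^4)^k$ points. These standard facts follow from Lemma 5.2, Theorem 5.32 and Proposition 5.34 of Vershynin (2012).

Set $b=1/\{1024\kappa^8\log(144\kappa^4)\}$ and let $k\le bp$. By a union bound, with probability at least $1-2e^{-bp}$ we have both $\|\Xi\|\le3\sqrt p$ and $\varphi(\Xi x)\ge p/(2\kappa^2)$ on the net. The Lipschitz bound then gives $\varphi(\Xi x)\ge p\|x\|/(4\kappa^2)$ for all $x$.

Every $v\in K$ has the form $T^{-t}\Xi x$ with $\|v\|\le3\kappa\sqrt p\,\|x\|$. By (9), with $\alpha=1/(12\kappa^3)$,

$$p^{-1/2}\{f(\beta_{CP}+v)-f(\beta_{CP})\}\ge\alpha\|v\|\qquad(v\in K).$$

For $k=0$ this inequality is trivial.

Now write $\beta-\beta_{CP}=v+u$ with $v\in K$ and $u\perp K$. The function $p^{-1/2}f$ is $2\kappa$-Lipschitz, and $\|G_\Delta u\|\ge\lambda\|u\|$. For $\gamma\ge3\kappa/\lambda$,

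$$\Phi_\gamma(\beta)-\Phi_\gamma(\beta_{CP})\ge\alpha\|v\|+(\gamma\lambda-2\kappa)\|u\|\ge\alpha\|\beta-\beta_{CP}\| .$$

This proves the population claim.

The plug-in criterion differs from $\Phi_\gamma(\beta)$ by at most $3\gamma\eta(1+\|\beta\|)$, and $\|\beta_{CP}\|\le\kappa$ as in Appendix D. Any minimizer $\widehat\beta$ thus satisfies

$$\alpha\|\widehat\beta-\beta_{CP}\|\le3\gamma\eta\big(2+2\kappa+\|\widehat\beta-\beta_{CP}\|\big).$$

Take $C=12(1+\kappa)/\alpha$. If $C\gamma\eta\le1$, then $3\gamma\eta\le\alpha/2$, and hence $\|\widehat\beta-\beta_{CP}\|\le C\gamma\eta$. ∎
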